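# Calibrating a Valid CDF Against an Adversary Is Polynomially Harder Than Binary Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression in which the forecast probability of each event $\{y_t\le y\}$ must be calibrated on arbitrary data. Deshpande, Marx and Kuleshov approach this task through binary calibration subroutines, whose outputs need not be monotone in $y$. We show that no such reduction can (1) output valid cumulative distribution functions (CDFs) and (2) keep the binary convergence rate. Let $T^{\gamma_{\rm bin}+o(1)}$ be the optimal cumulative calibration error for binary outcomes. Non-monotone forecasts attain this rate at every threshold. We prove that monotone forecasts incur error at least $T^{\gamma_{\rm bin}+0.007}$, and at least $T^{0.605}$, at some threshold. The best previous exponent, $0.58008$, was inherited from the binary problem. Our bound uses an oblivious adversary, needs no regret requirement, and holds even when the baseline model is the true conditional CDF.

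## 1 Introduction

A probabilistic forecast of a real-valued outcome answers many binary questions at once: for each threshold $y$, it gives the probability that the outcome is at most $y$. These answers must increase with $y$. Otherwise some interval receives negative probability, and the forecast cannot be sampled or used to price a decision.

Deshpande, Marx and Kuleshov [1] define online calibrated regression, which asks for calibration at every threshold and low regret relative to a baseline. They assemble each forecast from binary subroutines and state a calibration bound of $\epsilon+O(1/(\epsilon\sqrt T))$. Nothing keeps the subroutines' outputs in order, and they describe the result as a CDF-like object. The optimal binary exponent has since been characterized [2, 3]. It is natural to hope that a better reduction would reach this exponent with valid CDFs.

In this paper, we show that this is impossible. Optimal binary forecasters misreport probabilities and later return to old forecast values to cancel the resulting errors. A monotone forecaster cannot return to an old value at one threshold without moving its neighbors. Our adversary arranges for those neighbors to have nothing to cancel.

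**Contributions.** First, we give a construction that uses monotonicity to keep calibrated forecasts close to the truth. Second, we combine it with hard binary instances to prove that the exponent for CDFs strictly exceeds the binary exponent, although neither value is known. Third, we derive limits on recalibration algorithms and extend the bound to the error averaged over thresholds.

## 2 Background

**Online calibration.** The cumulative calibration error of forecasts $g_t\in[0,1]$ on bits $o_t$ is $\sum_v\big|\sum_{t:g_t=v}(v-o_t)\big|$. Randomized forecasters can make it $O(T^{2/3})$ in expectation [4, 5], and the exponent $2/3$ is not optimal [6].

**Sign preservation.** The optimal exponent is determined by a game on words. Consider a random word of length at most $m$ over $q$ ordered letters. For a nonempty word $h$, let $r(h)$ be the probability that $h$ is a prefix and every later letter is strictly larger than the last letter of $h$. Define $l(h)$ in the same way with "smaller". Let $U(q,m)\ge1$ be the maximum of $\sum_h\min\{r(h),l(h)\}$ over all such random words.

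**Fact 1** (Zou [2, Theorems 1 and 2, Section 3.1]; Noarov [3]).

(a) The limit $\beta(a)=\lim_{q\to\infty}\log_qU(q,\lfloor q^a\rfloor)$ exists and is at most $\min\{1,a\}$. The minimax expected binary error, against oblivious or adaptive adversaries, is $T^{\gamma_{\rm bin}+o(1)}$, where $\gamma_{\rm bin}=\max_{a\ge0}\frac{1+\beta(a)}{2+a}$ [2].

(b) We have $\beta(1)>0.709$ and $\beta(a)\le\frac{47}{1750}+\frac{6a}7$ [2].

(c) We have $0.58008<\gamma_{\rm bin}<0.60791$, and a forecaster that does not know $T$ attains this exponent [3].

## 3 Online calibrated regression with valid CDFs

We use the protocol of [1]. At each round $t=1,\dots,T$:

1. A baseline CDF $F_t$ is revealed.
2. The forecaster outputs a function $G_t:[0,1]\to[0,1]$, possibly at random.
3. The outcome $y_t\in[0,1]$ is revealed.

The adversary is oblivious: it draws the whole stream $(F_t,y_t)_{t\le T}$ in advance. The calibration error of [1] at threshold $y$ is
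$$C_T(y)=\frac1T\sum_v\Big|\sum_{t:\,G_t(y)=v}\big(v-\mathbb I\{y_t\le y\}\big)\Big|.$$

**Definition 1.** A forecaster is *monotone* if every $G_t$ is nondecreasing.

Without monotonicity, regression is no harder than the binary problem. This follows from the bucketing method of [7].

**Proposition 1.** *Some forecaster, not necessarily monotone, has $\sup_y\mathbb E\,TC_T(y)\le T^{\gamma_{\rm bin}+o(1)}$. Its expected average regret relative to $F_t$ in the continuous ranked probability score (CRPS) is at most $o(1)$.*

*Proof.* For each $y$, split the rounds into $J=\lceil\ln T\rceil$ buckets according to which interval of length $1/J$ contains $F_t(y)$. Run the forecaster of Fact 1(c) on the bits $\mathbb I\{y_t\le y\}$ in each bucket. The buckets' errors sum to at most $T^{\gamma_{\rm bin}+o(1)}$ in expectation, and their sum bounds $TC_T(y)$. In a bucket with midpoint $x$,
$$(v-o)^2-(F_t(y)-o)^2\le2(v-x)(v-o)+1/J.$$
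Summing over rounds and integrating over $y$ bounds the regret. ∎

## 4 An adversary for monotone forecasters

### 4.1 Walks as a subroutine

Our adversary uses a hard binary instance as a black box.

**Definition 2.** For $A\ge2$, an *$(n,\mu,A)$-walk* is a random nonempty word of distinct letters from $\{0,\dots,n-1\}$, with mean length $\mu$, that has the following property. Given any nonempty prefix, with probability at least $1/A$ all later letters are larger than the current one, and with probability at least $1/A$ all are smaller.

Fix a walk and a perfect square $b$ such that
$$\sqrt b\ge600AH,\qquad\text{where } H=4+3\ln b.\tag{1}$$
Set
$$W=16bn,\qquad\Lambda=4\sqrt b,\qquad M=\lceil2b^2H\rceil+1,\qquad K=M^b,$$
$$w_k=W^{-k},\qquad s_k=\frac{w_k}{4b}=4nw_{k+1},\qquad N_k=\Lambda^{k+2}.$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the walk and on $b$.

### 4.2 The construction

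We arrange finitely many thresholds in an $n$-ary tree of depth $L$. Each node $u$ has a lowest threshold $u^-$ and a highest threshold $u^+$. A node of depth $k<L$ contains the following between them, from left to right:

- $N_k$ *lanes*, numbered from $0$, each consisting of $K$ thresholds numbered from $0$;
- one *anchor* $u^\circ$;
- *dividers* $u_0<\dots<u_n$, where $u_i$ and $u_{i+1}$ are the lowest and highest thresholds of child $i$.

The adversary maintains a CDF $F$ supported on these thresholds, with $F(u^-)=0$ and $F(u^+)=1$ at the root. It runs Block$(0,0)$.

> **Algorithm 1: Block$(k,\sigma)$**
>
> If $k=L$, play an *epoch* and return. An epoch consists of $W^{2L}$ rounds with $F_t=F$ and independent outcomes $y_t\sim F$.
>
> Otherwise, call lane $(-\sigma)\bmod N_k$ *active*, put $c_0=K$, and perform *steps* $j=1,\dots,b$:
>
> 1. Draw $p_j$ uniformly from $\{4j-3,4j-1\}$ and $\eta_j$ uniformly from $\{1,\dots,M-1\}$. Put $c_j=c_{j-1}-\eta_jM^{b-j}$.
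> 2. In every node $u$ of depth $k$, set $F=F(u^-)+p_js_k$ from position $c_j$ of the active lane through the anchor. Set $F=F(u^-)$ on all earlier lane thresholds.
> 3. Draw a fresh walk one letter at a time. For each letter $x$, set $F(u_i)=F(u^\circ)+(2x+i)w_{k+1}$ for every node $u$ of depth $k$ and every $i$. Then run Block$(k+1,\,W\sigma+2np_j+x)$.

Since $(2x+i)w_{k+1}<\frac34s_k$, the function $F$ is nondecreasing in every epoch. A node of depth $k$ satisfies
$$F(u^+)-F(u^-)=w_k,\qquad F(u^-)=2w_k\sigma+\text{a constant depending only on }u.\tag{2}$$
Different blocks of the same depth have different indices $\sigma$, as their base-$W$ digits show.

The number $R_\infty$ of epochs is the size of generation $L$ in a branching process with bounded offspring of mean $b\mu\ge2$. Hence $\mathbb ER_\infty=(b\mu)^L$ and $\mathbb ER_\infty^2\le C_1(b\mu)^{2L}$ for a constant $C_1$. We take the largest $L$ with $W^{2L}\lceil C_1(b\mu)^L\rceil\le T$ and keep the first $T$ rounds. If the algorithm finishes earlier, we extend its last epoch to round $T$.

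### 4.3 Calibrated monotone forecasts stay close to the truth

Fix a monotone forecaster. With $z$ ranging over our thresholds, define
$$\mathcal E=\max_z\mathbb E\,TC_T(z),\qquad D(z)=\mathbb E\sum_t|G_t(z)-F_t(z)|.$$
We bound $D$ in terms of $\mathcal E$, working down the tree. Appendix A contains the proofs, and shows that we may assume $G_t$ is finitely valued and exact at the root's two endpoints.

At a divider, the walk makes each error permanent with probability at least $1/A$, unless the forecaster also deviates at the anchor or at $u^+$.

**Lemma 1** (Dividers). *Every divider $z$ of a node $u$ satisfies $D(z)\le5A\big(\mathcal E+D(u^\circ)+D(u^+)\big)$.*

The next lemma is the key step. Intuitively, the anchor's probability rises, so the forecaster would like to overshoot now and undershoot later. But undershooting drags down the thresholds that have just jumped to the anchor's probability. The forecaster could overshoot on those in advance, but it cannot separate them from position $c_b-1$, which never jumps during the block.

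Write
$$\delta_t(u)=|G_t(u^-)-F_t(u^-)|+|G_t(u^+)-F_t(u^+)|,\qquad\Sigma_u=\mathbb E\sum_t\big(G_t(u^+)-G_t(u^-)\big)\delta_t(u).$$

**Lemma 2** (Anchors). *Every node $u$ of depth $k<L$ satisfies*
$$D(u^\circ)\le76H\Big(D(u^-)+D(u^+)+KN_k\mathcal E+\frac{\Sigma_u}{w_kN_k}\Big).$$

Thus $b$ steps multiply the inherited deviation by only $O(\log b)$. The last term accounts for steep forecasts, which can cancel the errors of many blocks in one round. A CDF cannot be steep in all nodes at once, and this gives the following bound.

**Lemma 3** (Closeness to the truth). *Some divider $z$ of a node of depth $L-1$ has $D(z)=O(\Lambda^L\mathcal E)$.*

The loss per level is $\Lambda=4\sqrt b$, and the walk's loss $A$ does not multiply it. This is the source of the improved exponent.

### 4.4 Forecasts close to the truth are not calibrated

A nearly truthful forecaster uses different values in different epochs, so their sampling errors do not cancel.

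**Lemma 4** (Noise). *Every divider $z$ of a node of depth $L-1$ has $\mathcal E+D(z)=\Omega\big((b\mu W)^L\big)$.*

Together, these lemmas turn any walk into a lower bound.

**Theorem 1.** *Take an $(n,\mu,A)$-walk and a perfect square $b$ satisfying (1). Against Algorithm 1, every monotone forecaster has $\max_z\mathbb E\,TC_T(z)=\Omega(T^\theta)$, where*
$$\theta=\frac12+\frac{\log(\mu/16)}{2\log(256\,n^2\mu b^3)}.$$

*Proof.* Lemmas 3 and 4 give $\mathcal E=\Omega((b\mu W/\Lambda)^L)=\Omega((4n\mu b^{3/2})^L)$. Our choice of $L$ gives $T=\Theta((256n^2\mu b^3)^L)$. ∎

## 5 Applications

### 5.1 Choice of walk

Condition (1) allows $b=A^{2+o(1)}$, and an elementary walk already improves on previous bounds.

Order the pairs $(i,i')\in\{1,\dots,q\}^2$ lexicographically. Let $i$ increase from $1$ in an outer loop, and let $i'$ decrease from $q$ in an inner loop. Each loop stops with probability $1/q$ after each iteration, and always stops at the end of its range. All later letters are larger if the inner loop stops now. All are smaller if the outer loop stops after its current iteration.

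This is a $(q^2,\mu,q)$-walk with $\mu\ge q^2/4$. As $q\to\infty$, Theorem 1 gives $\theta\to7/12>0.5833$, without using Fact 1.

To pass $\gamma_{\rm bin}$ itself, we build walks from optimal words. Appendix B proves the next lemma.

**Lemma 5.** *If $3\beta(a)>\max\{1,a\}$, then the supremum of the exponents in Theorem 1 is at least*
$$\Gamma(a)=\frac12+\frac{a}{2\big(2\max\{1,a\}+7a-6\beta(a)\big)}.$$

This leads to our main result.

**Theorem 2.** *Let $\gamma=\max\{0.605,\ \gamma_{\rm bin}+0.007\}$. For every large $T$, there is an oblivious adversary against which every monotone forecaster has*
$$\sup_y\mathbb E\,C_T(y)\ge T^{\gamma-1}.$$
*Its baseline $F_t$ is the true conditional CDF of $y_t$.*

*Proof.* Fact 1(b) gives $\Gamma(1)=\frac12+\frac1{18-12\beta(1)}>0.605$. Now write $g=\gamma_{\rm bin}\in[0.58,0.608]$. Let $a$ attain the maximum in Fact 1(a), so that $\beta:=\beta(a)=g(2+a)-1$. It suffices to show that Lemma 5 applies and that $\Gamma(a)-g>0.007$.

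Suppose $a\le1$. Fact 1(b) gives $2+a\ge1203/(1500-1750g)>2.48$, so $\beta>1/3$. It also gives
$$\lambda:=\frac{a-\beta}{2+a}=1-g-\frac1{2+a}\ge\frac{547g-297}{1203}.$$
Therefore
$$\Gamma(a)-g=\frac{(4-6g)\lambda}{1+6\lambda}\ge\frac{(4-6g)(547g-297)}{3282g-579}.$$
The last ratio exceeds $0.0079$ at $g=0.58$ and at $g=0.608$. Its numerator is concave and its denominator is affine and positive, so the bound holds in between.

Suppose $a>1$. Then $\beta\ge ga>a/3$. Since $\beta\le1$ and $g>1/2$, we have $ga=1+\beta-2g\le(2-2g)\beta$. Therefore
$$\Gamma(a)-g=\frac12+\frac1{18-12\beta/a}-g\ge\frac{(2-3g)(5-8g)}{6(3-4g)}.$$
The right side decreases on our range and exceeds $0.007$ at $g=0.608$. ∎

### 5.2 Limits on recalibration

Theorem 2 applies to any repair of the forecasts in [1] or in Proposition 1, including sorting and isotonic projection. No repair that returns valid CDFs can stay within a factor $T^{o(1)}$ of the optimal binary error.

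It also limits bounds of the form used in [1]. Suppose monotone forecasters guarantee $\mathbb E\,C_T(y)\le\epsilon+f(\epsilon)/\sqrt T$ for all $T$ and $y$. Taking the largest $T$ with $T^{-0.395}\ge2\epsilon$ shows that $f(\epsilon)=\Omega(\epsilon^{-0.265})$.

### 5.3 Error averaged over thresholds

**Corollary 1.** *For every large $T$, some oblivious adversary forces $\mathbb E\int_0^1C_T(y)\,dy\ge\frac12T^{\gamma-1}$ on every monotone forecaster.*

*Proof.* Our argument uses only the order of the finitely many thresholds. The achievable vectors $(\mathbb E\,C_T(z))_z$ form a convex set, because forecasters can be mixed. Each has a coordinate of at least $T^{\gamma-1}$. By separation, one probability vector $\pi$ satisfies $\sum_z\pi_z\mathbb E\,C_T(z)\ge T^{\gamma-1}$ for all monotone forecasters.

Average $\pi$ with the uniform vector to get $\pi'$, and place the thresholds so that the gap to the right of $z$ has length $\pi'_z$. For each $r\in[0,1)$, the map $z\mapsto G_t(z+r\pi'_z)$ is a monotone forecast of the same events. Apply the bound to it and integrate over $r$. ∎

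## 6 Discussion

**Related lower bounds.** Other separations from binary calibration add group tests [8], demand very small regret [9], or condition on an entire forecast vector [10]. We test each threshold by ordinary binary calibration and restrict only the shape of the output. The table compares exponents of the cumulative error.

| Task | Lower exponent | Upper exponent |
|---|---|---|
| Binary calibration [3] | $0.58008$ | $0.60791$ |
| Every threshold, no monotonicity | $\gamma_{\rm bin}$ | $\gamma_{\rm bin}$ |
| Every threshold, valid CDFs on polynomially many outcomes | $\max\{0.605,\gamma_{\rm bin}+0.007\}$ (ours) | $2/3$ |
| Multicalibration [8] | $2/3$ | $2/3$ |

**Upper bounds.** Our adversary uses $O((n\Lambda)^L)=O(\sqrt T)$ outcomes. For polynomially many outcomes, Hart's minimax argument [5] gives the exponent $2/3$. Rounding the true conditional CDF down to multiples of $1/J$ keeps it monotone. By Azuma's inequality and a union bound over thresholds and sign patterns, its expected largest error is $O(T/J+\sqrt{T(J+\log T)})$. Take $J=\lceil T^{1/3}\rceil$.

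**Limitations.** We do not determine the exact exponent for CDFs, and our constants are very large. Theorem 1 and the exponent $7/12$ are self-contained. Theorem 2 relies on Fact 1, which comes from recent preprints and whose part (b) is computer-assisted.

## 7 Previous work & conclusion

Online calibration began with Foster and Vohra [4]. Qiao and Valiant [11] introduced sign preservation and used binary search and products of games to prove lower bounds. Dagan et al. [6], Chen [12], Zou [2] and Noarov [3] developed this approach. The survival argument in Lemma 1 adapts an idea from [6]. Appendix B uses pruning as in [12] and word substitution as in [2].

The plan of forcing near-truthfulness and then charging for noise follows Collina et al. [8]. Recursive lower bounds with separate outcomes at each level appear in Peng [10]. The new ingredients here are Lemmas 2 and 3, which derive near-truthfulness from monotonicity.

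Gneiting and Resin [13] study threshold calibration in a distributional setting. Marx et al. [14] obtain online calibration for general outcomes through approachability. Ding et al. [15] show that sorting or isotonic projection can destroy the coverage of online quantile forecasts. Their examples concern those particular repairs, while our bound covers all monotone forecasters.

**Conclusion.** The rate of online calibrated regression can be improved to the binary exponent if forecasts may fail to be distributions. If they must be valid CDFs, the exponent is strictly larger. Whether it equals $2/3$ remains open.

## Appendix A. Correctness of the adversary

**Setup.** Rounding forecasts down to multiples of $1/T$ preserves monotonicity and increases $TC_T$ by at most $1$. We may therefore assume that forecasts take finitely many values. We may also set $G_t=0$ and $G_t=1$ at the root's two endpoints.

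Let $\omega$ collect all of Algorithm 1's draws other than the outcomes, including draws after round $T$. Let $\omega_t$ collect those made before the forecast in round $t$. Then $F_t$ is determined by $\omega_t$, and $G_t$ is independent of $\omega$ given $\omega_t$. Define
$$B(z,v)=\sum_t\big(v-F_t(z)\big)\Pr\big(G_t(z)=v\mid\omega_t\big).$$
This is the conditional expectation, given $\omega$, of the signed error at $(z,v)$. By Jensen's inequality,
$$\mathbb E\sum_v|B(z,v)|\le\mathcal E.\tag{3}$$
For a node of depth $k$, we abbreviate $w=w_k$, $s=s_k$ and $N=N_k$. We write $x_+=\max\{x,0\}$.

### A.1 Proof of Lemma 1

We start with a scalar inequality. Let $d_t$ be determined by $\omega_t$, and let $\mathcal A_t$ be the event that $d_td_{t'}\ge0$ for all $t'>t$. If $\Pr(\mathcal A_t\mid\omega_t)\ge1/A$ for all $t$, then
$$\mathbb E\sum_t|d_t|\le2A\,\mathbb E\Big|\sum_td_t\Big|.\tag{4}$$

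To prove this, let $S_t$ be the partial sums and put $e_t=\frac12(|d_t|+|S_t|-|S_{t-1}|)$. Then $0\le e_t\le\min\{|d_t|,|S_t|\}$ and $\sum_te_t\ge\frac12\sum_t|d_t|$. Moreover, $e_t>0$ implies $d_tS_t>0$. After the first $t$ for which $e_t>0$ and $\mathcal A_t$ holds, no increment opposes the sign of $S_t$. Hence $|S_T|\ge\sum_te_t\mathbb I_{\mathcal A_t}$. Taking expectations gives (4).

**Distant forecasts.** Let $J_t=[F_t(u^\circ)-s,\ F_t(u^+)+w)$. If $G_t(z)$ is below $J_t$, then $F_t(z)\le F_t(u^\circ)+s$ and monotonicity give
$$|G_t(z)-F_t(z)|\le2\big(F_t(u^\circ)-G_t(z)\big)\le2|G_t(u^\circ)-F_t(u^\circ)|.$$
If $G_t(z)$ is above $J_t$, then similarly $|G_t(z)-F_t(z)|\le2|G_t(u^+)-F_t(u^+)|$. These rounds contribute at most $D'=2D(u^\circ)+2D(u^+)$ to $D(z)$.

**Remaining forecasts.** Fix $v$ and set
$$d_t=\big(v-F_t(z)\big)\Pr\big(G_t(z)=v\mid\omega_t\big)\,\mathbb I\{v\in J_t\}.$$
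We check the hypothesis of (4). It is trivial if $d_t=0$, or if the algorithm has finished and $F$ is frozen. Otherwise, let $t$ lie in step $j$ of a depth-$k$ block with $F(u^-)=f$.

Since $J_t\subseteq[f,f+2w)$, equation (2) shows that other depth-$k$ blocks contribute no increments at $v$. For odd $p$, put $I_p=[f+(p-1)s,\ f+(p+1)s)$. These intervals are disjoint, and $F(z)\in I_{p_j}$ throughout step $j$.

- Suppose $v\in I_{p_j}$. Later steps contribute nothing, since their sets $J_{t'}$ lie above $v$. With probability at least $1/A$, the rest of the current walk keeps $F(z)$ on its present side of $v$.
- Suppose $v$ is above $I_{p_j}$. Then $d_t>0$, and a later negative increment requires $v\in I_{p_{j'}}$ for some $j'>j$. At most one value of one future draw allows this, so it has probability at most $1/2$.

Sum (4) over $v$ and use (3). This gives $D(z)\le2A(\mathcal E+D')+D'$, which implies the lemma because $A\ge2$. ∎

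### A.2 Proof of Lemma 2

We construct a bounded test function that detects undershooting at the anchor.

**The test.** Consider a depth-$k$ block with $F(u^-)=f$. Put $p_0=0$ and $c_*=c_b-1$. Summing the largest possible decrements gives
$$0\le c_j-M^{b-j}\le c_*\qquad(0\le j\le b).\tag{5}$$
Let $\kappa(x)=\min\{1,6/x\}$ for $x>0$, and $\kappa(x)=0$ otherwise. For a position $z$ in the active lane and a value $v$ in the block's *window* $[f-w/2,\ f+3w/2)$, define the block's test as
$$-\sum_{i=1}^b\mathbb I\{z=c_i\}\,\kappa\Big(p_i-\frac{v-f}s\Big)+\frac1{2b^2}\sum_{i=1}^b\mathbb I\{z=c_i-1\}+H\,\mathbb I\{z=c_*\}.$$
The test is zero elsewhere. Let $\phi(z,v)$ be the sum of these tests over all depth-$k$ blocks. Their windows are disjoint by (2), so $|\phi|\le2H$. Put
$$Q_t=\sum_z\phi(z,G_t(z))\big(G_t(z)-F_t(z)\big),$$
where $z$ ranges over the $KN$ lane thresholds of $u$. Since $\phi$ depends only on $\omega$, (3) gives
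$$\mathbb E\sum_tQ_t\le2HKN\mathcal E.\tag{6}$$

For any nondecreasing $g$, the numbers $p_i-g(c_i)$, $1\le i\le b$, increase by at least $2$ at each index. Consequently,
$$\sum_{i=1}^b\kappa\big(p_i-g(c_i)\big)\le1+\sum_{l=1}^{b-1}\frac3l\le H.\tag{7}$$
In particular, the absolute values of one block's test sum to at most $3H$ along any monotone forecast.

Write $\delta=\delta_t(u)$ and $\Delta=G_t(u^+)-G_t(u^-)$. We claim that
$$\mathbb E[Q_t\mid\omega_t,G_t]\ge\tfrac12\big(F_t(u^\circ)-G_t(u^\circ)\big)_+-19H\delta-\frac{5H\delta\Delta}{wN}.\tag{8}$$

**Rounds with $\delta<w/2$.** All lane forecasts lie in the current block's window, so only that block's test contributes. Let $j$ be the current step. Put $g=(G_t-f)/s$ and $d=\delta/s$. Then $g\ge-d>-2b$ throughout the node. In these units, the truth in the active lane is $p_j$ from $c_j$ onward and $0$ before $c_j$. We split $Q_t/s$ into three parts.

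*First*, the terms at $c_i$ with $i\le j$ sum to
$$S=\sum_{i\le j}\kappa\big(p_i-g(c_i)\big)\big(p_j-g(c_i)\big)\ge\sum_{i\le j}\min\big\{6,(p_i-g(c_i))_+\big\}.$$
We have $g(c_i)\le g(u^\circ)$ and $p_i-p_{i-1}\le6$. So term $i$ is at least the length of $[p_{i-1},p_i]\cap[g(u^\circ),\infty)$. Also, $p_j-g(c_j)\le6b$. These observations give
$$S\ge\big(p_j-g(u^\circ)\big)_+-d,\qquad bS\ge\big(p_j-g(c_j)\big)_+.$$

*Second*, consider the terms with weight $1/(2b^2)$. For $i<j$, we have $c_i-1\ge c_j$, so the residual $g(c_i-1)-p_j$ is at least $-bS$. For $i\ge j$, the residual is $g(c_i-1)\ge g(c_i-1)_+-d$. This part is therefore at least
$$-\frac S2+\frac{g(c_j-1)_+}{2b^2}-\frac d2.$$

*Third*, consider the term with weight $H$ and the terms at $c_i$ with $i>j$. If $j=b$, which includes all rounds after the algorithm finishes, this part is at least $-Hd$. If $j<b$, then by (7) it is at least
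$$-H\big(g(c_{j+1})_+-g(c_*)_+\big)-Hd.$$
Put $\ell=M^{b-j-1}$. Given $\omega_t$ and $G_t$, the digit $\eta_{j+1}$ is uniform. By (5), $c_*\ge c_{j+1}-\ell$. The conditional expectation of $g(c_{j+1})_+-g(c_*)_+$ is thus at most
$$\frac1{M-1}\sum_{\eta=1}^{M-1}\Big(g(c_j-\eta\ell)_+-g\big(c_j-(\eta+1)\ell\big)_+\Big)\le\frac{g(c_j-1)_+}{2b^2H}.$$

Adding the three parts gives at least $\frac12(p_j-g(u^\circ))_+-(H+1)d$ in conditional expectation. Multiplying by $s$ proves (8) in this case.

**Rounds with $\delta\ge w/2$.** By monotonicity, $|G_t-F_t|\le\delta+w\le3\delta$ throughout the node. Let $\sigma_1<\dots<\sigma_r$ be the blocks whose tests are nonzero somewhere along $G_t$, and let $l_1,\dots,l_r$ be their active lanes.

Monotonicity gives $l_1\le\dots\le l_r$. The numbers $\sigma_i+l_i$ are therefore strictly increasing multiples of $N$. Since the windows have width $2w$,
$$(r-1)N\le\sigma_r-\sigma_1+N-1\le\frac\Delta{2w}+N.$$
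Hence $r\le2+\Delta/(2wN)$ and
$$|Q_t|\le9H\delta r\le18H\delta+\frac{5H\delta\Delta}{wN}.$$
Half the anchor's undershoot is at most $\frac32\delta\le H\delta$, so (8) holds here too.

**Summing over rounds.** Let $D_-=\mathbb E\sum_t(F_t(u^\circ)-G_t(u^\circ))_+$. Equations (6) and (8) give
$$\tfrac12D_-\le2HKN\mathcal E+19H\big(D(u^-)+D(u^+)\big)+\frac{5H\Sigma_u}{wN}.$$
By (3), $D(u^\circ)=2D_-+\mathbb E\sum_vB(u^\circ,v)\le2D_-+\mathcal E$. The lemma follows. ∎

### A.3 Proof of Lemma 3

**Steep forecasts.** Take thresholds $z_0<\dots<z_r$ running from the root's lowest to its highest. For monotone $G$ and $F$, put $e_i=G(z_i)-F(z_i)$, with $e_0=e_r=0$. We claim that
$$\sum_i\big(G(z_i)-G(z_{i-1})\big)\big(|e_{i-1}|+|e_i|\big)\le2\sum_i\big(F(z_i)-F(z_{i-1})\big)\big(|e_{i-1}|+|e_i|\big).\tag{9}$$
Indeed, $m_i=\int_0^1|(1-x)e_{i-1}+xe_i|\,dx$ lies between one quarter and one half of $|e_{i-1}|+|e_i|$. The terms
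$$(e_i-e_{i-1})m_i=\tfrac12\big(e_i|e_i|-e_{i-1}|e_{i-1}|\big)$$
sum to zero. So the increments of $G$ and of $F$ have the same $m_i$-weighted sum, which gives (9).

**The recursion.** Put $X_u=D(u^-)+D(u^+)$ and $Z_u=\mathcal E+X_u+D(u^\circ)$. Let $Z_k$ be the average of $Z_u$ over the $n^k$ nodes of depth $k$, and let $Z_{-1}=0$. By Lemma 1, each divider of $u$ has $D\le5AZ_u$, and each child of $u$ has $X\le10AZ_u$. At the root, $X=0$.

Apply (9) to the endpoints of all nodes of depth at most $k$. A consecutive pair is of one of two kinds:

- $(u^-,u^+)$ for a node of depth $k$, with true mass $w_k$;
- $(u^-,u_0)$ or $(u_n,u^+)$ for a node of depth $l<k$, with true mass at most $w_l$.

Sum over rounds, take expectations, and use $n^lw_l=\Lambda^{-2l}$:
$$\sum_{u\text{ of depth }k}\Sigma_u\le20A\Lambda^{-2k}Z_{k-1}+22A\sum_{l<k}\Lambda^{-2l}Z_l\le42A\sum_{l<k}\Lambda^{-2l}Z_l.$$
Averaging Lemma 2 over depth $k$ now gives
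$$Z_k\le77H\Big(10AZ_{k-1}+K\Lambda^{k+2}\mathcal E+42A\Lambda^{k-2}\sum_{l<k}\Lambda^{-2l}Z_l\Big).$$

We show by induction that $Z_k\le C\Lambda^k\mathcal E$, where $C=231HK\Lambda^2$. Under the inductive hypothesis, the last sum is at most $2C\mathcal E$. The three terms are then at most $C\Lambda^k\mathcal E$ times
$$\frac{770HA}\Lambda,\qquad\frac13,\qquad\frac{6468HA}{\Lambda^2},$$
respectively. Each factor is at most $1/3$, because (1) says $\Lambda\ge2400HA$.

Finally, choose a node of depth $L-1$ with $Z_u\le Z_{L-1}$. Each of its dividers has $D(z)\le5AC\Lambda^{L-1}\mathcal E$. ∎

### A.4 Proof of Lemma 4

Let $R$ be the number of epochs completed by round $T$. The inequality $\min\{x,y\}\ge x-x^2/(4y)$ and our choice of $L$ give $\mathbb ER\ge\frac34(b\mu)^L$.

Let $f_e$ be the value of $F(z)$ in epoch $e$. These values lie in $[\frac1{16b},1-\frac1{16b}]$. By (2), the intervals $I_e=[f_e-w_L,\ f_e+w_L)$ are disjoint. For $e\le R$, put
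$$\xi_t=F_t(z)-\mathbb I\{y_t\le z\},\qquad Y_e=\sum_{t\in\text{epoch }e}\xi_t,\qquad Y'_e=\sum_{t:\,G_t(z)\in I_e}\xi_t.$$
The triangle inequality gives $\mathcal E+D(z)\ge\mathbb E\sum_{e\le R}|Y'_e|$.

Condition on $\omega$. Each $Y_e$ is a centered binomial variable with at least $W^{2L}$ trials. Hölder's inequality gives
$$\mathbb E|Y_e|\ge\frac{(\mathbb EY_e^2)^{3/2}}{(\mathbb EY_e^4)^{1/2}}\ge cW^L,$$
where $c>0$ depends only on $b$.

Each $Y'_e-Y_e$ is a martingale sum. A round enters it only if $|G_t(z)-F_t(z)|\ge w_L$, and each round enters at most two such sums. Since $\xi_t$ has conditional variance at most $1/4$, averaging over $\omega$ gives
$$\mathbb E\sum_{e\le R}(Y'_e-Y_e)^2\le W^LD(z).$$
With $x=W^L\,\mathbb ER$, Cauchy–Schwarz yields
$$\mathcal E+D(z)\ge cx-\sqrt{xD(z)}\ge\frac{cx}2-\frac{D(z)}{2c}.$$
Rearranging proves the lemma. ∎

## Appendix B. Walks from optimal words

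We prove Lemma 5. Call a random word *$\epsilon$-two-sided* if both conditional probabilities in Definition 2 are at least $\epsilon$. Letters may now repeat, and the comparisons remain strict. Deleting letters by a rule that looks only at the current prefix preserves this property. Indeed, deletion preserves both events, and we may average over the original prefixes that produce a given new prefix.

**Pruning.** Fix a large $q$. Put $m=\lfloor q^a\rfloor$ and $q'=\max\{q,m\}$, and take a random word attaining $U=U(q,m)$. Let $\mu(\epsilon)$ be the expected number of positions whose prefix $h$ satisfies
$$\min\{r(h),l(h)\}\ge\epsilon\Pr(h\text{ is a prefix}).$$
Then $U=\int_0^1\mu(\epsilon)\,d\epsilon$, and the range $\epsilon<1/(2m)$ contributes at most $1/2\le U/2$. Hence some $\epsilon$ satisfies
$$\epsilon\mu(\epsilon)\ge V:=\frac U{2\ln(2m)}.$$
Keep only those positions and condition on the word being nonempty. The result is $\epsilon$-two-sided, and its mean length $\mu$ satisfies $V/\epsilon\le\mu\le m$.

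**Removing repetitions.** Add one uniform shift from $\{0,\dots,q'-1\}$ to all letters of the word. The alphabet now has at most $2q'$ letters, and each occurs at most $\mu/q'\le1$ times in expectation.

Substitute independent copies of this shifted word into one another to depth $d$. The letters of the resulting word are $d$-tuples, ordered lexicographically. Its mean length is $\mu^d$. It is $\epsilon^d$-two-sided, because the $d$ current copies continue independently given the full history.

We count ordered pairs of distinct positions that carry equal letters. Suppose their paths through the substitution first separate at depth $j$.

- There are $\mu^{j-1}$ copies at that depth in expectation.
- Each copy supplies at most $m\mu$ pairs of positions in expectation.
- At every later depth, two independent copies supply at most $\mu$ pairs of equal letters in expectation.

Each $j$ therefore contributes at most $m\mu^d$ pairs. Including pairs of identical positions, the expected total is at most $(1+dm)\mu^d$. By Cauchy–Schwarz, the expected number of distinct letters is at least $\mu^d/(1+dm)$. Keeping only first occurrences gives a walk with at least this mean length, with $n=(2q')^d$ and $A=2\epsilon^{-d}$.

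**Taking limits.** The least $b$ allowed by (1) has $\log b=2d\log(1/\epsilon)+o(d)$. The exponent in Theorem 1 increases with the mean length, and $\mu\ge V>1$ for large $q$. Letting $d\to\infty$, the supremum of these exponents is at least
$$\frac12+\frac{\log\mu}{2\log(4q'^2\mu\epsilon^{-6})}\ \ge\ \frac12+\frac{\log\mu}{2\big(7\log\mu-\log(V^6/(4q'^2))\big)}.$$
Since $V=q^{\beta(a)+o(1)}$ and $3\beta(a)>\max\{1,a\}$, we have $V^6>4q'^2$ for large $q$. The right side then decreases in $\mu$, so we may replace $\mu$ by $m$. Letting $q\to\infty$ gives $\Gamma(a)$. ∎
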